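# Decision Trees with Short Explainable Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of a leaf in a decision tree counts the distinct attributes tested on the way to it. Souza, Cicalese, Laber and Molinaro introduced this measure and proved that their algorithm SER-DT builds one tree that is an $O(\log n)$-approximation for four objectives: worst-case and average depth, and worst-case and average explanation size.

We prove this theorem in about a page, for the same algorithm and for arbitrary classes and weights. All four guarantees follow, with explicit constants, from a single tail inequality, which rests on a union bound. We also give short proofs of the same authors' upper and lower bounds on the tradeoff between depth and explanation size.

## 1 Introduction

A decision tree justifies each prediction by the path that leads to it. How easily this justification can be read depends on the length of the path, and also on how many attributes it involves. For instance, the three outcomes $a\ge 1$, $a<9$, $a<4$ collapse to the single condition $a\in[1,4)$. Souza, Cicalese, Laber and Molinaro [11] call the number of distinct attributes on a path its *explanation size*.

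Their main theorem [11, Theorem 3] concerns a top-down algorithm, SER-DT. On an instance with $n$ objects, it builds a tree whose depth and explanation size are within a factor $O(\log n)$ of optimal, both in the worst case and on average. No polynomial algorithm achieves a factor $o(\log n)$ unless P = NP [2, 8].

The proof in [11] has several stages. Optimal explanation size is first identified with the optimal depth of multiway trees (Lemmas 2 and 3 there). That depth is bounded from below by an induction on an auxiliary problem with set-dependent test costs (Lemma 8). A second induction gives the average-case guarantee, and a separate telescoping argument, based on Lemma 9, gives the worst-case one. The effect of rounding small weights is handled by reference to [7].

**Our contributions.** We replace these stages by one inequality. Let $T$ be the tree built by SER-DT, and let $\hat w$ be the rounded weights that it uses. For every decision tree $R$ and every integer $k\ge0$, we show that

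$$\hat w\{\text{objects of depth}>20k\ln n\text{ in }T\}\;\le\;2\,\hat w\{\text{objects of explanation size}>k\text{ in }R\}.$$

Choosing $k$ so that the right side vanishes gives the worst-case guarantees. Summing over $k$ gives the average ones, and the same line accounts for the rounding. The proof works directly in $R$. It needs no multiway trees, no auxiliary problem, no induction on the optima of subinstances, and no outside result. It is given in full in Section 5, which depends only on the definitions in Section 3.

As a complement, Section 4 treats the other two theorems of [11]. We prove both parts of their tradeoff upper bound at once, and we replace the probabilistic construction in their lower bound by a periodic one. Theorems are numbered as in [11].¹

¹ All comparisons refer to the conference version of [11] and its appendix. We have not been able to consult the full text of the journal version.

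## 2 Related work

Our argument is related to recent efforts to simplify the analysis of decision tree algorithms, and it borrows from older analyses of greedy algorithms.

**Decision trees with simple analyses.** Cicalese, Laber and Saettler [3] approximate the worst-case and expected testing cost simultaneously within $O(\log n)$, using submodular maximization as a subroutine. Two recent papers give simpler analyses for *identification*, the case where every object is its own class. Zhuo and Nagarajan [13] obtain the ratio $8(1+\ln n)$ for the expected cost. Szyfelbein [12] obtains $3.65\log_2 n$ for the worst-case cost together with $7.3\log_2 n$ for the unweighted average cost, by calling an algorithm for budgeted maximum coverage. These works allow non-uniform test costs, which we do not consider. They study other algorithms and do not compare depth with explanation size, so their theorems do not cover SER-DT.

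**Ideas used in this paper.** The algorithm and its potential function are from [11]. Counting pairs from different classes appears in [3, 6], and rounding up small weights is due to Kosaraju, Przytycka and Borgstrom [7].

Following the heavy outcomes through an optimal tree is a classical way to bound its cost from below. See Dasgupta [4], and also [3, 12, 13]. Our Claim 2 is a version of this argument. It is closest to the truncated "stem" of [13], except that we truncate after $k$ distinct attributes. Treating the balanced and unbalanced nodes of a greedy tree separately appears in [9].

Tail probabilities of a greedy and an optimal policy are compared in [1, 10, 13], through recurrences or integrals that link different scales. Here each scale is handled on its own, by passing to maximal sets in a nested family. This is the device used in the standard proof of the dyadic maximal inequality.

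## 3 Model

We use the model of [11]. An instance has a set $O$ of $n$ objects and a set of ordinal attributes. Object $o$ has a value $a(o)$ for each attribute $a$, a class, and a weight $w(o)\ge0$. We write $w(S)=\sum_{o\in S}w(o)$ and $W=w(O)$. To exclude trivial and infeasible instances, we assume that $W>0$, that at least two classes occur, and that objects of different classes differ in some attribute.

A *decision tree* is a binary tree with tests of the form "$a(o)<t$?" in which objects of different classes reach different leaves. A test that sends all objects reaching it to the same side can be bypassed, and we always do so. Thus every leaf is reached by some object. We write $\log$ for $\log_2$.

**Depth and explanation size.** Let $\mathrm{depth}_T(o)$ be the number of tests on the path of $o$ in $T$, and let $\mathrm{expl}_T(o)$ be the number of distinct attributes in these tests. Then

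$$1\le \mathrm{expl}_T(o)\le\mathrm{depth}_T(o).\tag{1}$$

Set

$$\mathrm{depth}_{wc}(T)=\max_o\mathrm{depth}_T(o),\qquad \mathrm{depth}_{avg}(T)=\sum_o w(o)\,\mathrm{depth}_T(o),$$

and define $\mathrm{expl}_{wc}(T)$ and $\mathrm{expl}_{avg}(T)$ in the same way. A star denotes the minimum over all decision trees. By (1), $\mathrm{expl}^*_{wc}\le\mathrm{depth}^*_{wc}$ and $W\le\mathrm{expl}^*_{avg}\le\mathrm{depth}^*_{avg}$.

## 4 Tradeoff between depth and explanation size

If running time is ignored, optimal explanation size is compatible with nearly optimal depth.

**Theorem 1** ([11]). *Every instance has:*

1. *(Worst-case metrics) a tree $T$ with $\mathrm{expl}_{wc}(T)=\mathrm{expl}^*_{wc}$ and $\mathrm{depth}_{wc}(T)\le2\,\mathrm{depth}^*_{wc}+\log n$;*
2. *(Average metrics) a tree $T$ with $\mathrm{expl}_{avg}(T)=\mathrm{expl}^*_{avg}$ and $\mathrm{depth}_{avg}(T)\le2\,\mathrm{depth}^*_{avg}+W\log n$.*

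The proof is in Appendix A. It keeps the idea of [11], which is to find the value of each needed attribute with an alphabetic code. We apply this idea to an arbitrary tree and bound the depth of each object individually. This removes the multiway trees and the entropy computation.

### 4.1 Lower bound

In general, the two measures cannot be minimized together.

**Theorem 2** ([11]). *Let $c\ge2$, $n\ge2^{12}c$ and $0<\alpha\le\frac{\log(n/c)}{2\log c}$. There is an instance with $n$ objects and $c$ classes on which every decision tree $T$ satisfies*

$$\mathrm{depth}_{wc}(T)>\frac\alpha2\,\mathrm{depth}^*_{wc}\qquad\text{or}\qquad\mathrm{expl}_{wc}(T)>\frac{\log(n/c)}{4\alpha}\,\mathrm{expl}^*_{wc}.$$

This range of $\alpha$ contains the one in [11]. The instance, given in Appendix B, essentially asks whether an integer is a multiple of $m+1$. Testing $m$ residue indicators answers the question quickly. A tree that omits an indicator on every path needs a separate leaf for each multiple.

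## 5 A short analysis of SER-DT

We first recall the algorithm. Its preprocessing raises the small weights,² replacing $w$ by

$$\hat w(o)=\max\{w(o),\,W/n^3\}.$$

Hence, for every $S\subseteq O$,

$$w(S)\le\hat w(S)\le w(S)+W/n^2.\tag{2}$$

² In [11] the raised weight is printed as $W/(w_{\min}n^3)$, where $w_{\min}$ is the least positive weight. That expression depends on the unit of weight. We read it under the normalization $w_{\min}=1$, which the analysis in [11] also adopts.

Let $P(S)$ be the number of pairs of objects in $S$ with different classes, and define

$$\mathtt{wpm}(S)=P(S)\,\hat w(S).$$

Write $S(a,t)$ for the set of objects $o\in S$ with $a(o)=t$, and define $S(a,<t)$, $S(a,\le t)$ and $S(a,>t)$ likewise. The following procedure is called on $O$.

> **Algorithm 1** SER-DT$(S)$, from [11]
>
> 1. If $P(S)=0$, return a leaf.
> 2. If some test splits $S$ into two parts, each with $\mathtt{wpm}$ at most $\frac12\mathtt{wpm}(S)$, use **any** such test and recurse on both parts.
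> 3. Otherwise, choose an attribute $a^*$ minimizing $\max_t\mathtt{wpm}(S(a,t))$. Let $t^*$ be the least value with $\mathtt{wpm}(S(a^*,\le t^*))\ge\frac12\mathtt{wpm}(S)$. With at most two tests, split $S$ into $S(a^*,<t^*)$, $S(a^*,t^*)$ and $S(a^*,>t^*)$, and recurse on the non-empty parts.

**Theorem 3** ([11], with explicit constants). *Every tree $T$ that SER-DT can produce satisfies:*

1. *(Worst-case metrics)*
$$\mathrm{expl}_{wc}(T)\le\mathrm{depth}_{wc}(T)\le20\ln n\cdot\mathrm{expl}^*_{wc}\le20\ln n\cdot\mathrm{depth}^*_{wc};$$
2. *(Average metrics)*
$$\mathrm{expl}_{avg}(T)\le\mathrm{depth}_{avg}(T)\le60\ln n\cdot\mathrm{expl}^*_{avg}\le60\ln n\cdot\mathrm{depth}^*_{avg}.$$

The idea is that an object can be deep in $T$ only if it passes through a call where $\mathtt{wpm}$ barely decreases. At such a call no attribute is of much use, so in any tree most of the call's weight needs many attributes.

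### 5.1 Proof of Theorem 3

Let a *triple* consist of a pair of objects with different classes and an object $o$, which may belong to the pair. Give this triple the mass $\hat w(o)$. Then $\mathtt{wpm}(S)$ is the total mass of the triples contained in $S$.

It follows that both outer parts in Line 3 have $\mathtt{wpm}$ at most $\frac12\mathtt{wpm}(S)$. For $S(a^*,<t^*)$ this holds by the minimality of $t^*$. For $S(a^*,>t^*)$ it holds because this set shares no triple with $S(a^*,\le t^*)$.

Also, some attribute is not constant on $S$, so the minimum in Line 3 is below $\mathtt{wpm}(S)$. Thus every recursive call is on a proper subset. The algorithm therefore terminates with a decision tree $T$ of depth at most $2n$.

**Lemma 1** (Tail inequality). *Let $\lambda=20\ln n$. For every decision tree $R$ and every integer $k\ge0$,*

$$\hat w\{o:\mathrm{depth}_T(o)>k\lambda\}\;\le\;2\,\hat w\{o:\mathrm{expl}_R(o)>k\}.$$

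*Proof.* For $k=0$ the right side is $2\hat w(O)$, so let $k\ge1$. Identify each call of the algorithm with its input set. A call $S$ is *slow* if one of the parts $S'$ into which it is split has

$$\mathtt{wpm}(S')>\Big(1-\frac1{2k}\Big)\mathtt{wpm}(S).$$

**Claim 1.** *An object that lies in no slow call has depth at most $k\lambda$ in $T$.*

*Proof of the claim.* Suppose the object lies in $m$ calls that make a split. The last of them has $\mathtt{wpm}\ge W/n^3$. By (2), the first has $\mathtt{wpm}(O)\le\binom n2(1+n^{-2})W\le n^2W/2$. None of them is slow, so

$$W/n^3\le e^{-(m-1)/(2k)}\,n^2W/2.$$

Hence $m\le1+2k\ln(n^5/2)\le10k\ln n$. Each call adds at most two tests. □

**Claim 2.** *If $S$ is slow, then $\hat w(S)\le2\,\hat w\{o\in S:\mathrm{expl}_R(o)>k\}$.*

*Proof of the claim.* The part $S'$ that makes $S$ slow has $\mathtt{wpm}(S')>\frac12\mathtt{wpm}(S)$, so it is the middle part $S(a^*,t^*)$ of Line 3. By the choice of $a^*$, *every* attribute $a$ has a value $z_a$ with

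$$\mathtt{wpm}(S(a,z_a))\ge\mathtt{wpm}(S')>\Big(1-\frac1{2k}\Big)\mathtt{wpm}(S).$$

Follow the root-to-leaf path of $R$ obtained by answering each test according to the values $z_a$. Let $B$ consist of the first $k$ distinct attributes on this path, or of all of them if there are fewer. Put

$$U=\bigcap_{a\in B}S(a,z_a).$$

Each of these at most $k$ sets misses less than a $\frac1{2k}$ fraction of the mass of the triples in $S$. By the union bound, $\mathtt{wpm}(U)>\frac12\mathtt{wpm}(S)$. Since $P(U)\le P(S)$, this gives both

$$P(U)>0\qquad\text{and}\qquad\hat w(U)>\tfrac12\hat w(S).$$

All objects of $U$ follow the path for as long as it tests attributes in $B$. They cannot all reach its leaf, because $P(U)>0$. So the path tests a $(k+1)$-st attribute, and all of $U$ reaches the first such test. Hence $\mathrm{expl}_R(o)>k$ for every $o\in U$. □

Any two calls are nested or disjoint, so the maximal slow calls are pairwise disjoint. By Claim 1, they cover all objects of depth greater than $k\lambda$. Adding up Claim 2 over these calls proves the lemma. □

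By (1), only the middle inequality in each item of Theorem 3 needs proof.

**Worst-case metrics.** Apply Lemma 1 with $k=\mathrm{expl}^*_{wc}$ and a tree $R$ attaining this value. The right side is zero, and $\hat w$ is positive on every object. So no object has depth greater than $\lambda\,\mathrm{expl}^*_{wc}$.

**Average metrics.** Let $R$ attain $\mathrm{expl}^*_{avg}$. Since $\mathrm{depth}_T(o)\le n\lambda$, exactly $\lceil\mathrm{depth}_T(o)/\lambda\rceil$ of the integers $k\in\{0,\dots,n-1\}$ satisfy $\mathrm{depth}_T(o)>k\lambda$. By Lemma 1 and (2),

$$\begin{aligned}
\mathrm{depth}_{avg}(T)&\le\lambda\sum_{k=0}^{n-1}\hat w\{o:\mathrm{depth}_T(o)>k\lambda\}\\
&\le2\lambda\sum_{k=0}^{n-1}\Big(w\{o:\mathrm{expl}_R(o)>k\}+\frac W{n^2}\Big)
\;\le\;2\lambda\Big(\mathrm{expl}^*_{avg}+\frac Wn\Big).
\end{aligned}$$

This is at most $3\lambda\,\mathrm{expl}^*_{avg}$, because $W\le\mathrm{expl}^*_{avg}$ and $n\ge2$. Theorem 3 is proved. □

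**Remark 1.** The average-case analysis in [11] also allows any $\gamma\in[\frac12,1)$ in place of $\frac12$ in Line 2. The proof above covers this variant, for both metrics. Define slow calls with the factor $1-\frac{1-\gamma}{k}$, which is at least $\gamma$, and take $\lambda=\frac{10\ln n}{1-\gamma}$.

**Remark 2.** Lemma 1 also controls higher moments. For $p\ge1$, multiply it by $(k+1)^p-k^p$ and sum over $k\ge0$. This gives

$$\sum_o\hat w(o)\,\mathrm{depth}_T(o)^p\le2\lambda^p\sum_o\hat w(o)\,\mathrm{expl}_R(o)^p.$$

So when $\hat w=w$, as happens for uniform weights, SER-DT is a $40\ln n$-approximation for all weighted $\ell_p$ norms of depth and of explanation size at once. For all-moment guarantees in adaptive submodular cover, see [1].

## 6 Conclusion

The four guarantees of SER-DT come from one comparison, between the distribution of depths in its tree and the distribution of explanation sizes in any other tree. The only structural fact needed about $\mathtt{wpm}$ is that it measures the triples inside a set, and so obeys a union bound. We have not tried to optimize the constants.

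## Appendix

## A Proof of Theorem 1

Given any decision tree $R$, we build a decision tree $T$ such that every object $o$ satisfies

$$\mathrm{expl}_T(o)\le\mathrm{expl}_R(o)\qquad\text{and}\qquad\mathrm{depth}_T(o)\le2\,\mathrm{expl}_R(o)+\log n.\tag{3}$$

The two items then follow by letting $R$ attain $\mathrm{expl}^*_{wc}$ or $\mathrm{expl}^*_{avg}$.

**Construction.** We proceed in rounds, starting from $S=O$. If $S$ has only one class, it becomes a leaf. Otherwise, its objects follow a common path in $R$ until some test separates them. Let $a$ be the attribute of that test. Partition $S$ by the value of $a$ into non-empty sets $S_1,\dots,S_r$, in increasing order of value.

We separate these sets with the code of Gilbert and Moore [5]. Divide $[0,1)$ into consecutive intervals of lengths $p_i=|S_i|/|S|$, with midpoints $x_1<\dots<x_r$. Bisect $[0,1)$ recursively, stopping at pieces that contain at most one midpoint. Each bisection that separates midpoints corresponds to a threshold test on $a$.

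All other midpoints are at distance more than $p_i/2$ from $x_i$. Hence the number of tests that isolate $S_i$ is at most

$$\lceil\log(2/p_i)\rceil\le2+\log(|S|/|S_i|).$$

The next round is applied to each $S_i$.

**Analysis.** Fix an object $o$. Each of its rounds uses a single attribute, which lies on the path of $o$ in $R$. That attribute is constant on the later sets containing $o$, so it is not chosen again. Thus $o$ takes part in at most $\mathrm{expl}_R(o)$ rounds. Over these rounds, the terms $\log(|S|/|S_i|)$ telescope to at most $\log n$. This proves (3). □

## B Proof of Theorem 2

If $\alpha<2$, the first alternative holds on every instance, so assume $\alpha\ge2$. Put

$$L=\log(n/c)\ge12,\qquad m=\Big\lfloor\frac L{4\alpha}\Big\rfloor+1\le\frac L8+1,\qquad N=n-c+2\ge2^L.$$

**Construction of the hard instance.** The objects are $1,\dots,n$. An object $o\le N$ has class 0 if $m+1$ divides $o$, and class 1 otherwise. Each of the other $c-2$ objects has a class of its own. The attributes are $\mathrm{id}(o)=o$ and binary attributes $b_1,\dots,b_m$, where $b_j(o)=1$ exactly when $o\equiv j\pmod{m+1}$.

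**Analysis.** Tests on $\mathrm{id}$ alone can classify all objects, so $\mathrm{expl}^*_{wc}=1$. For a shallow tree, first test whether $o\le N$. If so, test $b_1,\dots,b_m$, and otherwise run a binary search on $\mathrm{id}$. This gives $\mathrm{depth}^*_{wc}\le2+\max\{L/(4\alpha),\log c\}$. Since $\alpha\le\alpha\log c\le L/2$,

$$\frac\alpha2\,\mathrm{depth}^*_{wc}\le\alpha+\max\Big\{\frac L8,\frac{\alpha\log c}2\Big\}\le\frac{3L}4.\tag{4}$$

Now let $T$ violate the second alternative, so that $\mathrm{expl}_{wc}(T)\le L/(4\alpha)<m$. Suppose that two objects $o<o'$ of class 0 reach the same leaf. The path to this leaf omits some $b_j$. The object $o+j$ lies between $o$ and $o'$, and agrees with them on every $b_i$ with $i\ne j$. It therefore reaches the same leaf, which is impossible because it has class 1.

So the objects of class 0 reach distinct leaves, and the number of leaves of $T$ is at least

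$$\Big\lfloor\frac N{m+1}\Big\rfloor\ge\frac{2^L}{2(m+1)}\ge\frac{2^L}{L/4+4}>2^{3L/4}.$$

The last step uses $2^x>x+4$ for $x\ge3$. Hence $\mathrm{depth}_{wc}(T)>3L/4$, and (4) gives the first alternative. □
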